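# Envelope Functions: Sharp Bounds beyond the Affine Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giselsson and Fält associated an envelope function with the composition of two nonexpansive gradient operators. It includes the forward-backward and Douglas-Rachford envelopes. Their main theorem bounds the envelope above and below by quadratics when the first operator is affine. The nonaffine case was left open.

We extend the theorem to nonaffine monotone first operators. Under a self-concordance-type condition with constant $\kappa$, the bounds hold with a prescribed relative error on an explicit sublevel set. In particular, the envelope is convex up to height $(2-4\ln\frac32)/\kappa^2$ above its infimum, for every second operator and in every dimension. The condition is necessary for such a conclusion, and the constant is optimal. For the forward-backward and Douglas-Rachford envelopes, the condition is exactly quasi-self-concordance of the smooth term. For this class, we also construct an envelope that is convex and smooth on the whole space and needs only two proximal evaluations.

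## 1 Introduction

Forward-backward and Douglas-Rachford splitting search for a fixed-point of a composition $S_2S_1$, where $S_1=\nabla f_1$ and $S_2=\nabla f_2$ are nonexpansive. The envelopes of Patrinos, Stella, and Bemporad [8, 9] turn this search into the minimization of a real-valued function. When that function is convex and has a Lipschitz continuous gradient, the methods of smooth convex optimization apply to the original nonsmooth problem.

Giselsson and Fält [5] showed that these envelopes are instances of a single function $F$. For affine $S_1=P(\cdot)+q$, their main result [5, Theorem 3.1] places the curvature of $F$ between $P-\delta_\beta P^2$ and $P+\delta_\alpha P^2$, where $\delta_\alpha,\delta_\beta$ describe the averagedness of $S_2$. Hence $F$ is convex if $P$ is positive semidefinite. For the two splitting methods, this requires a quadratic smooth term. They defined $F$ also for nonaffine $S_1$, but left its properties as future work.

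Several later results concern a nonquadratic smooth term $f$. Themelis, Hermans, and Patrinos [13, Lemma 6] showed that the forward-backward envelope becomes convex after a nonlinear change of variables. Evaluating the transformed function requires inverting the gradient step. Eftekhari, Vargas, and Zygalakis [4, Proposition 4.2] gave smoothness estimates, and strong monotonicity of the gradient over long distances, for problems with a compact constraint set.

The closest work is that of Zhang, Gao, and Udell [14, Theorem 4.6]. They obtain smoothness constants and convexity moduli for both envelopes on regions where $f$ has a bounded gradient and a Lipschitz continuous Hessian. For nonquadratic $f$, they assume that the nonsmooth term is globally Lipschitz continuous, which excludes constraints. Their convexity modulus can be negative, in which case the conclusion is weak convexity.

Here, we determine exactly which convex $f_1$ give an envelope that is convex near its infimum, uniformly in $f_2$. The answer is a variant of the self-concordance condition of Nesterov and Nemirovskii [7]. For the splitting methods, it reduces to the condition that Bach [1] introduced for logistic regression; see also [12]. Neither strong convexity nor Lipschitz continuity of the nonsmooth term is needed.

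The paper makes four contributions: i) we extend the quadratic bounds of [5] to nonaffine $S_1$ (Theorem 3.1); ii) we prove that our assumption is necessary, give an exact formula for the height up to which convexity holds, and show that our constant is optimal (Theorem 3.2); iii) we characterize when the forward-backward and Douglas-Rachford envelopes are convex in this sense (Section 4); iv) we construct a globally convex and smooth envelope for nonquadratic composite problems (Theorem 5.1).

## 2 Preliminaries

### 2.1 Notation

For positive semidefinite $A$, let $\|h\|_A^2=\langle Ah,h\rangle$. For differentiable $\phi$, let
$$D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle .$$
The classes $C^{1,1}_{\rm loc}$ and $C^{2,1}_{\rm loc}$ consist of the functions on $\mathbb R^n$ with locally Lipschitz gradient and Hessian, respectively. If $\phi\in C^{2,1}_{\rm loc}$, its Hessian is differentiable almost everywhere (a.e.). At such a point, $\nabla^3\phi(x)[v]$ is the derivative of the Hessian in direction $v$, and $\langle\nabla^3\phi(x)[v]h,k\rangle$ is symmetric in $v,h,k$.

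For a continuous matrix-valued function $A$ and given points $x,y$, we write
$$\bar A=2\int_0^1(1-t)A(y+t(x-y))\,dt .$$
Thus $\bar A=A$ if $A$ is constant. The Moreau envelope of $g$ is $g^\lambda(x)=\min_y\{g(y)+\frac1{2\lambda}\|y-x\|^2\}$. Finally, $\omega(t)=t-\ln(1+t)$ for $t>-1$.

### 2.2 Background

If $\phi$ is convex and $\nabla\phi$ is nonexpansive, then [6, Theorem 2.1.5]
$$\tfrac12\|\nabla\phi(x)-\nabla\phi(y)\|^2\le D_\phi(x,y)\le\tfrac12\|x-y\|^2. \tag{1}$$

An operator $S$ is $\alpha$-averaged if $S=(1-\alpha)\mathrm{Id}+\alpha R$ with $R$ nonexpansive. It is $\beta$-negatively averaged if $-S$ is $\beta$-averaged. Throughout, $\alpha,\beta\in(0,1]$ are fixed with $\alpha+\beta\ge1$, and
$$\delta_\alpha=2\alpha-1,\qquad\delta_\beta=2\beta-1,\qquad\delta=\max(\delta_\alpha,0).$$

**Definition 2.1 (Admissibility).** A differentiable function $f_2$ is *admissible* if $\nabla f_2$ is $\alpha$-averaged and $\beta$-negatively averaged. By [5, Appendix C], this is equivalent to
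$$-\tfrac{\delta_\alpha}2\|u-w\|^2\le D_{f_2}(u,w)\le\tfrac{\delta_\beta}2\|u-w\|^2\quad\text{for all }u,w. \tag{2}$$

**Definition 2.2 (Quasi-self-concordance).** A convex $f\in C^{2,1}_{\rm loc}$ is *$K$-quasi-self-concordant* if
$$|\langle\nabla^3f(x)[v]h,h\rangle|\le K\|v\|\,\langle\nabla^2f(x)h,h\rangle$$
for all $v,h$, at every $x$ where $\nabla^2f$ is differentiable.

Examples include convex quadratics, logistic losses, log-sum-exp, and strongly convex functions with Lipschitz continuous Hessian [1, 12].

## 3 Envelope Functions

The following assumption is in force throughout this section.

**Assumption 3.1.** The operators $S_1=\nabla f_1$ and $S_2=\nabla f_2$ on $\mathbb R^n$ are nonexpansive, and $f_2$ is admissible.

The general envelope of [5] and the fixed-point residual are
$$F(x)=\langle S_1x,x\rangle-f_1(x)-f_2(S_1x),\qquad r(x)=x-S_2S_1x .$$
When $\inf F>-\infty$, we call
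$$U_\varepsilon=\{x: F(x)<\inf F+\varepsilon\}$$
the sublevel set of *height* $\varepsilon$. When $f_1\in C^{2,1}_{\rm loc}$, we write
$$P=\nabla^2f_1,\qquad T=\nabla^3f_1,\qquad Q_-=P-\delta_\beta P^2,\qquad Q_+=P+\delta_\alpha P^2,$$
and let $\mathcal D$ be the set of points where $P$ is differentiable. We omit the argument $x$ when it is clear.

### 3.1 Basic Properties of the Envelope Function

The first result needs no second derivatives. Its convexity statement is the counterpart for $F$ of the observation in [13, Lemma 6].

**Proposition 3.1.** *For all $x,y$,*
$$F(x)-F(y)-\langle r(y),S_1x-S_1y\rangle=D_{f_1}(y,x)-D_{f_2}(S_1x,S_1y). \tag{3}$$
*If $f_1$ is convex, every fixed-point of $S_2S_1$ minimizes $F$, and for $t\in[0,1]$,*
$$S_1x_t=(1-t)S_1x_0+tS_1x_1\ \Longrightarrow\ F(x_t)\le(1-t)F(x_0)+tF(x_1). \tag{4}$$

*Proof.* Expanding both sides gives (3). If $f_1$ is convex, the right-hand side is nonnegative by (1) and (2). This proves the claim on fixed-points. For (4), take $y=x_t$ and add the inequalities for $x=x_0$ and $x=x_1$ with weights $1-t$ and $t$. ∎

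**Proposition 3.2.** *Suppose that $f_1\in C^{2,1}_{\rm loc}$. Then $F\in C^{1,1}_{\rm loc}$, $\nabla F=Pr$, and*
$$Q_-+T[r]\preceq\nabla^2F\preceq Q_++T[r]\quad\text{a.e.} \tag{5}$$

*Proof.* The chain rule gives $\nabla F=Pr$, which is locally Lipschitz. Let $x$ be a point where $P$ and $\nabla F$ are both differentiable. Put $x_t=x+th$ and $d_t=S_1x_t-S_1x=tP(x)h+o(t)$. Then
$$\nabla F(x_t)-\nabla F(x)=(P(x_t)-P(x))r(x_t)+tP(x)h-P(x)(S_2S_1x_t-S_2S_1x).$$
Take the inner product with $h/t$ and let $t\to0$. The first two terms contribute $\langle T[r]h,h\rangle+\langle Ph,h\rangle$. Since $S_2S_1$ is Lipschitz continuous, the last term equals
$$-t^{-2}\langle S_2S_1x_t-S_2S_1x,d_t\rangle+o(1).$$
By (2), its limit lies between $-\delta_\beta\|Ph\|^2$ and $\delta_\alpha\|Ph\|^2$. ∎

No sign condition on $P$ is used here. If $S_1$ is affine, then $T=0$, and integrating (5) gives [5, Theorem 3.1] in full.

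### 3.2 Finer Properties of the Envelope Function

The new term $T[r]$ in (5) has no sign, and $Q_-$ may be singular. We therefore compare $T$ with $Q_-$ itself. For convex $f_1$, both $Q_-$ and
$$N=P(\mathrm{Id}+\delta P)^{-1}$$
are positive semidefinite.

**Assumption 3.2.** The function $f_1$ is convex and belongs to $C^{2,1}_{\rm loc}$. There is a $\kappa\ge0$ such that
$$|\langle T(x)[v]h,h\rangle|\le\kappa\|v\|_{N(x)}\|h\|^2_{Q_-(x)}\quad\text{for all }x\in\mathcal D,\ v,h\in\mathbb R^n .$$

The value $\kappa=0$ corresponds to affine $S_1$. Singular $P$ is allowed.

**Theorem 3.1.** *Suppose that Assumptions 3.1 and 3.2 hold with $\kappa>0$ and that $\inf F>-\infty$. Let $\theta\in(0,1]$ and $\varepsilon=4\kappa^{-2}\omega(\theta/2)$. Then $U_\varepsilon$ is convex, and for all $x,y\in U_\varepsilon$,*
$$F(x)-F(y)-\langle\nabla F(y),x-y\rangle\ge\tfrac{1-\theta}2\langle\bar Q_-(x-y),x-y\rangle$$
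*and*
$$F(x)-F(y)-\langle\nabla F(y),x-y\rangle\le\tfrac12\langle(\bar Q_++\theta\bar Q_-)(x-y),x-y\rangle .$$
*If $\kappa=0$, both bounds hold with $\theta=0$ for all $x,y\in\mathbb R^n$, whether or not $F$ is bounded below.*

The proof is in Appendix A. The height $\varepsilon$ depends on neither $f_2$ nor $n$, and it tends to infinity as $\kappa\to0$.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1 with $\kappa>0$, the following hold.*

(i) *$F$ is convex on the sublevel set of height $(2-4\ln\frac32)/\kappa^2$. If $\alpha\le\beta$, then $\nabla F$ is $2$-Lipschitz continuous there.*

(ii) *If all eigenvalues of $P$ lie in $[p_0,p_1]\subset[0,1]$, then $F$ is $(1-\theta)\min_{i=0,1}(p_i-\delta_\beta p_i^2)$-strongly convex on $U_\varepsilon$.*

(iii) *If $P$ is nonsingular at one point, then the stationary points of $F$, its minimizers, and the fixed-points of $S_2S_1$ coincide.*

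*Proof.* For (i), take $\theta=1$ and note that $Q_++Q_-\preceq2P$ when $\alpha\le\beta$. For (ii), the function $p-\delta_\beta p^2$ is concave or increasing on $[0,1]$. For (iii), $\ker P$ is constant by Lemma A.1, so stationary points are fixed-points. These are minimizers by Proposition 3.1. ∎

### 3.3 Necessity and Sharpness

Let $f_1$ be any convex function with nonexpansive gradient. We assume no further regularity. Define the *convexity height* $\varepsilon^\star$ of $f_1$ as the supremum of all $\varepsilon\ge0$ with the following property: for every admissible $f_2$ with $\inf F>-\infty$, the set $U_\varepsilon$ is convex and $F$ is convex on it.

Let $e=f_1^\delta$ be the Moreau envelope of $f_1$, with $e=f_1$ if $\delta=0$, and let $Z=\mathrm{Id}+\delta S_1$. Then $Z$ is a $2$-Lipschitz bijection with nonexpansive inverse, and
$$e(Z(x))=f_1(x)+\tfrac\delta2\|S_1x\|^2,\qquad\nabla e(Z(x))=S_1x. \tag{6}$$
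In particular, $e$ is convex and $\nabla e$ is nonexpansive. Put
$$\Delta(x,v)=D_e(Z(x)-v,Z(x)).$$

**Theorem 3.2.** *Suppose that $f_1$ is convex with nonexpansive gradient and that $\alpha\ge\frac12$.*

(i) *$\varepsilon^\star>0$ if and only if Assumption 3.2 holds.*

(ii) *In that case, with $\inf\emptyset=\infty$,*
$$\varepsilon^\star=\inf\{\Delta(x,v):x\in\mathcal D,\ v\in\mathbb R^n,\ Q_-(x)+T(x)[v]\not\succeq0\}.$$

(iii) *If $\kappa>0$ is the least constant in Assumption 3.2, then*
$$0.378\approx2-4\ln\tfrac32\ \le\ \kappa^2\varepsilon^\star\ \le\ 4\ln2-2\approx0.773 .$$
*Moreover, $\varepsilon^\star=\infty$ if and only if $S_1$ is affine.*

(iv) *The constant $2-4\ln\frac32$ cannot be increased, for any such $\alpha,\beta$, even when $n=1$.*

The proof is in Appendix B. The restriction $\alpha\ge\frac12$ covers all proximal and reflected proximal operators. Note that the regularity $f_1\in C^{2,1}_{\rm loc}$ is a conclusion in (i).

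The last statement of (iii) shows that the restriction to a sublevel set in Theorem 3.1 is unavoidable. It is closely related to the known fact that only quadratics on $\mathbb R^n$ have a Bregman distance that is convex in its second argument; see [2].

## 4 Special Cases

### 4.1 Preliminaries

We consider the problem
$$\text{minimize }\ \varphi(x)=f(x)+g(x),$$
where $f$ is convex with $L$-Lipschitz gradient, $g$ is proper, closed, and convex, and $\inf\varphi>-\infty$. We fix $\gamma\in(0,1/L)$.

Fix $f$ and let $\Phi$ be one of the two envelopes below. We say that $\Phi$ is *convex up to height $\varepsilon$* if, for every such $g$, the set $\{\Phi<\inf\varphi+\varepsilon\}$ is convex and $\Phi$ is convex on it.

### 4.2 Forward-Backward Splitting

Take $f_1=\frac12\|\cdot\|^2-\gamma f$ and $f_2=(\gamma g+\frac12\|\cdot\|^2)^*$, with $\alpha=\frac12$ and $\beta=1$. Every admissible $f_2$ has this form for some proper, closed, and convex $g$ [3, Chapter 18]. The forward-backward envelope is
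$$F^{\rm FB}(x)=\gamma^{-1}F(x)=\min_y\{f(x)+\langle\nabla f(x),y-x\rangle+g(y)+\tfrac1{2\gamma}\|y-x\|^2\}.$$
The minimum is attained at $y=x-r(x)$, and the descent lemma gives the standard bounds [8]
$$\varphi(x-r(x))+\tfrac{1-\gamma L}{2\gamma}\|r(x)\|^2\le F^{\rm FB}(x)\le\varphi(x). \tag{7}$$
In particular, $\inf F^{\rm FB}=\inf\varphi$.

**Proposition 4.1.** *$F^{\rm FB}$ is convex up to some positive height if and only if $f$ is quasi-self-concordant. If $f$ is $K$-quasi-self-concordant with $K>0$, the following hold.*

(i) *$F^{\rm FB}$ is convex up to height $(1-\gamma L)^3/(2\gamma K^2)$, and its gradient is $\gamma^{-1}$-Lipschitz continuous on that sublevel set. No larger height is valid for all such $f$.*

(ii) *If $f$ and $g$ are Lipschitz continuous with constants summing to $G$, and $\gamma(L+KG)\le1$, then $F^{\rm FB}$ is convex with $\gamma^{-1}$-Lipschitz gradient on all of $\mathbb R^n$.*

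*Proof.* Clearly $f_1\in C^{2,1}_{\rm loc}$ if and only if $f\in C^{2,1}_{\rm loc}$. In that case, with $H=\nabla^2f$,
$$P=N=Q_+=\mathrm{Id}-\gamma H,\qquad Q_-=\gamma H(\mathrm{Id}-\gamma H),\qquad T=-\gamma\nabla^3f .$$
Since $(1-\gamma L)\mathrm{Id}\preceq P\preceq\mathrm{Id}$, Assumption 3.2 is equivalent to quasi-self-concordance of $f$. Theorem 3.2(i) gives the first claim.

For $K$-quasi-self-concordant $f$, we have
$$\pm T[v]\preceq\frac{K\|v\|}{1-\gamma L}Q_-, \tag{8}$$
and $\Delta(x,v)\ge\frac{1-\gamma L}2\|v\|^2$. Theorem 3.2(ii) gives the height in (i). Since $Q_++Q_-=2P-P^2\preceq\mathrm{Id}$, (5) and (8) also give
$$0\preceq\nabla^2F^{\rm FB}\preceq\gamma^{-1}\mathrm{Id}\quad\text{a.e. on }\{x:K\|r(x)\|\le1-\gamma L\}. \tag{9}$$
By (7), this set contains the sublevel set in (i). In case (ii), it is all of $\mathbb R^n$, because $r(x)/\gamma\in\nabla f(x)+\partial g(x-r(x))$.

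For optimality, let $n=1$ and $f''(t)=L\exp(-K\min(|t-\tau|,2\tau))$ with $\tau>0$. This $f$ is $K$-quasi-self-concordant. At $x=0$,
$$Q_-+T[v]=\gamma f''(0)\,(1-\gamma f''(0)-Kv).$$
For fixed $v>(1-\gamma L)/K$, this is negative when $\tau$ is small, and $\Delta(0,v)\to\frac{1-\gamma L}2v^2$ as $\tau\to0$. Apply Theorem 3.2(ii) and let $v$ decrease to $(1-\gamma L)/K$. ∎

**Remark 4.1.** If we assume only that $\nabla^2f$ is $\rho$-Lipschitz continuous, (5) gives
$$H(\mathrm{Id}-\gamma H)-\rho\|r\|\mathrm{Id}\preceq\nabla^2F^{\rm FB}\preceq\gamma^{-1}(\mathrm{Id}-\gamma H)+\rho\|r\|\mathrm{Id}\quad\text{a.e.}$$
Together with (7), this yields smoothness and weak convexity estimates on sublevel sets, as in the setting of [14] but for arbitrary $g$. Such additive bounds cannot certify convexity where $H$ is singular and $\rho\|r\|>0$. The relative bound (8) can.

### 4.3 Douglas-Rachford Splitting

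Take $f_1=\frac12\|\cdot\|^2-2\gamma f^\gamma$ and $f_2=\frac12\|\cdot\|^2-2\gamma g^\gamma$, with $\alpha=\beta=1$. Then $S_1$ and $S_2$ are the reflected proximal operators, and again every admissible $f_2$ arises from some $g$. The function $f_1$ is convex because $\gamma L<1$. The Douglas-Rachford envelope is $F^{\rm DR}=(2\gamma)^{-1}F=F^{\rm FB}\circ\mathrm{prox}_{\gamma f}$ [9], so $\inf F^{\rm DR}=\inf\varphi$.

**Proposition 4.2.** *$F^{\rm DR}$ is convex up to some positive height if and only if $f$ is quasi-self-concordant. If $f$ is $K$-quasi-self-concordant with $K>0$, the following hold.*

(i) *$F^{\rm DR}$ is convex up to height $(1-\gamma L)^3/(8\gamma K^2)$, and its gradient is $\gamma^{-1}$-Lipschitz continuous on that sublevel set.*

(ii) *If $f$ and $g$ are Lipschitz continuous with constants summing to $G$, and $\gamma(L+2KG)\le1$, then $F^{\rm DR}$ is convex with $\gamma^{-1}$-Lipschitz gradient on all of $\mathbb R^n$.*

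*Proof.* The map $\mathrm{prox}_{\gamma f}$ is the inverse of the bi-Lipschitz map $\mathrm{Id}+\gamma\nabla f$. So $f_1\in C^{2,1}_{\rm loc}$ if and only if $f\in C^{2,1}_{\rm loc}$. In that case, let $y=\mathrm{prox}_{\gamma f}(x)$, $H=\nabla^2f(y)$, and $C=(\mathrm{Id}+\gamma H)^{-1}$. Then $P=2C-\mathrm{Id}$ and
$$N=\tfrac12(\mathrm{Id}-\gamma H),\qquad Q_-=2\gamma CH(\mathrm{Id}-\gamma H)C,\qquad T[v]=-2\gamma C\,\nabla^3f(y)[Cv]\,C .$$
Since $\frac12\mathrm{Id}\preceq C\preceq\mathrm{Id}$, Assumption 3.2 is again equivalent to quasi-self-concordance, and (8) holds. Further, $\nabla^2e(Z(x))=N(x)$ gives $\Delta(x,v)\ge\frac{1-\gamma L}4\|v\|^2$. Theorem 3.2 yields the equivalence and the height.

Since $Q_++Q_-\preceq2\,\mathrm{Id}$, (9) holds for $F^{\rm DR}$ too. By Lemma A.1(i), the set in (9) contains the sublevel set in (i). In case (ii), it is all of $\mathbb R^n$, because $r(x)/(2\gamma)\in\nabla f(y)+\partial g(y-r(x)/2)$. ∎

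## 5 A Globally Convex Envelope

By Theorem 3.2(iii), $F^{\rm FB}$ is convex on $\mathbb R^n$ for every $g$ only when $f$ is quadratic. We now modify it so that it becomes globally convex for every $g$. The modification is a smoothed maximum of $F^{\rm FB}$ and a second, convex function. Smoothed maxima are a standard gluing device. The task is to find a computable convex function that takes over before $F^{\rm FB}$ loses convexity, but is inactive at a solution.

We keep the setting of Section 4.2 and let $f$ be $K$-quasi-self-concordant. Choose a convex function $b$ with $4L^2$-Lipschitz gradient such that $\|\nabla f\|^2\le b$. One can always take
$$b(x)=2\|\nabla f(x^0)\|^2+2L^2\|x-x^0\|^2 \tag{10}$$
with any $x^0$. If $f$ is $G$-Lipschitz continuous, one can take $b\equiv G^2$.

For a parameter $G>0$, put $\mu=\gamma G^2$ and
$$\Theta=f+g^{\gamma/4}+\tfrac\gamma4b,\qquad W=\Theta-F^{\rm FB},\qquad E=F^{\rm FB}+\chi\circ W,$$
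where
$$\chi(t)=\begin{cases}0,&t\le\mu/4,\\ \frac2{3\mu}(t-\mu/4)^2,&\mu/4\le t\le\mu,\\ t-5\mu/8,&t\ge\mu.\end{cases}$$
Evaluating $E$ takes two proximal steps on $g$, with parameters $\gamma$ and $\gamma/4$. As for $F^{\rm FB}$, the gradient additionally takes one Hessian-vector product with $f$.

**Theorem 5.1.** *Suppose that $\gamma(L+2KG)<1$. Then, for every proper, closed, and convex $g$, the following hold.*

(i) *$E$ is convex on $\mathbb R^n$, and $\nabla E$ is $22\gamma^{-1}$-Lipschitz continuous.*

(ii) *$\varphi(x-r(x))\le E(x)$ for all $x$.*

(iii) *If some minimizer $x^\star$ of $\varphi$ satisfies $b(x^\star)\le G^2$, then $\min E=\min\varphi$ and*
$$\{x\in\operatorname{Argmin}\varphi:b(x)\le G^2\}\subset\operatorname{Argmin}E\subset\operatorname{Argmin}\varphi .$$

*Proof.* We first show that $W$ controls the residual. Let $p=x-r(x)$ and $s=r(x)/\gamma-\nabla f(x)\in\partial g(p)$. Minorizing $g$ by $g(p)+\langle s,\cdot-p\rangle$ gives
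$$g^{\gamma/4}(x)\ge g(p)+\langle s,r\rangle-\tfrac\gamma8\|s\|^2 .$$
Also, $F^{\rm FB}(x)=f(x)-\langle\nabla f(x),r\rangle+g(p)+\frac1{2\gamma}\|r\|^2$. Since $\|s\|^2\le2\gamma^{-2}\|r\|^2+2b$, we obtain
$$W\ge\tfrac1{2\gamma}\|r\|^2-\tfrac\gamma8\|s\|^2+\tfrac\gamma4b\ge\tfrac1{4\gamma}\|r\|^2 .$$
Now $K\sqrt{4\gamma\mu}=2\gamma KG<1-\gamma L$. Hence, for some $\mu'>\mu$, the bounds (9) hold a.e. on the open set $\Omega=\{W<\mu'\}$.

The function $\Theta$ is convex. Its gradient is Lipschitz continuous with constant $L+4/\gamma+\gamma L^2\le\Lambda:=6/\gamma$. Therefore $\nabla^2W\preceq\Lambda\,\mathrm{Id}$ a.e. on $\Omega$.

Let $W(x)\le\mu$ and $x_t=x-t\nabla W(x)$ for $t\in[0,1/\Lambda]$. As long as the segment from $x$ to $x_t$ lies in $\Omega$, Lemma C.1 gives
$$W(x_t)\le W(x)-(t-\tfrac\Lambda2t^2)\|\nabla W(x)\|^2\le\mu .$$
By continuity, the segment never leaves $\Omega$. Taking $t=1/\Lambda$ and using $W\ge0$ gives
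$$\|\nabla W(x)\|^2\le2\Lambda\mu\quad\text{whenever }W(x)\le\mu. \tag{11}$$

The function $E$ belongs to $C^{1,1}_{\rm loc}$, and $\chi'$ is piecewise affine with values in $[0,1]$. Taking one-sided directional derivatives of $\nabla E$, we get, for a.e. $x$ and all $h$,
$$\langle\nabla^2E\,h,h\rangle=(1-\chi'(W))\langle\nabla^2F^{\rm FB}h,h\rangle+\chi'(W)\langle\nabla^2\Theta\,h,h\rangle+\eta\langle\nabla W,h\rangle^2 ,$$
where $\eta\in\{0,\frac4{3\mu}\}$. If $W(x)>\mu$, then $\chi'(W)=1$ and $\eta=0$. Otherwise, (9) and (11) apply. In both cases, the right-hand side lies between $0$ and $(\Lambda+\frac83\Lambda)\|h\|^2=22\gamma^{-1}\|h\|^2$. This proves (i).

Claim (ii) follows from $\chi\ge0$ and (7). For (iii), let $x$ minimize $\varphi$ with $b(x)\le G^2$. Then $F^{\rm FB}(x)=\varphi(x)$. Since $g^{\gamma/4}\le g$, we get $W(x)\le\mu/4$, so $E(x)=\min\varphi$. By (ii), $x$ minimizes $E$. Conversely, if $E(x)=\min\varphi$, then (7) forces $r(x)=0$, so $x$ minimizes $\varphi$. ∎

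If $f$ is $G$-Lipschitz continuous and $b\equiv G^2$, the construction uses only constants of $f$, and the two sets of minimizers coincide. For a general $f$, the choice (10) requires an upper bound on the distance from $x^0$ to a solution.

For example, the logistic loss $f(x)=\frac1m\sum_{i=1}^m\ln(1+\exp\langle a_i,x\rangle)$ with $\|a_i\|\le1$ has $L=\frac14$ and $K=G=1$. Take any $\gamma<\frac49$. Then logistic regression with an arbitrary convex regularizer and arbitrary closed convex constraints has the same solutions as the unconstrained minimization of the smooth convex function $E$.

## 6 Conclusions

The quadratic bounds of Giselsson and Fält extend to nonaffine monotone first operators on sublevel sets, with a relative error that is governed by a self-concordance-type constant. Finiteness of this constant is equivalent to convexity of the envelope near its infimum, uniformly in the second operator. For the two main splitting methods, this singles out the quasi-self-concordant functions, and for those a globally convex and smooth envelope is available. We have not tried to optimize the constant $22$ in Theorem 5.1, and we do not claim that the upper constant in Theorem 3.2(iii) is optimal.

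## Appendix A: Proof of Theorem 3.1

We first relate the height of a point to its residual. Part (i) below is the familiar decrease estimate for one step of difference-of-convex programming [10].

**Lemma A.1.** *Suppose that Assumption 3.1 holds and that $f_1$ is convex.*

(i) *$F(x)-\inf F\ge\Delta(x,r(x))$ for all $x$.*

(ii) *For $f_2(u)=\langle c,u\rangle-\frac\delta2\|u\|^2$, we have $r(x)=Z(x)-c$ and $F(x)=D_e(c,Z(x))-e(c)$. Thus $Z^{-1}(c)$ minimizes $F$, and equality holds in (i).*

(iii) *If Assumption 3.2 holds with $\kappa>0$, then $\ker P$ is constant. With $s=\frac\kappa2\|v\|_{N(x)}$,*
$$4\kappa^{-2}\omega(s)\le\Delta(x,v)\le4\kappa^{-2}\omega(-s),$$
*where the upper bound requires $s<1$.*

*Proof.* By (2), $\tilde f_2=f_2+\frac\delta2\|\cdot\|^2$ is convex. With $z=Z(x)$ and $u=S_1x=\nabla e(z)$, (6) gives
$$F(x)=\langle u,z\rangle-e(z)-\tilde f_2(u).$$
This identity proves (ii).

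For (i), put $c=\nabla\tilde f_2(u)=z-r(x)$, $x'=Z^{-1}(c)$, and $u'=S_1x'$. Convexity of $\tilde f_2$ gives
$$F(x')=\langle u',c\rangle-e(c)-\tilde f_2(u')\le\langle u,c\rangle-e(c)-\tilde f_2(u).$$
Hence $F(x)-F(x')\ge D_e(c,z)=\Delta(x,r(x))$.

For (iii), let $B=(\mathrm{Id}+\delta P)^{-1}$. Differentiating (6) shows that $e\in C^{2,1}_{\rm loc}$, with
$$\nabla^2e(Z(x))=N(x),\qquad\nabla^3e(Z(x))[v]=B\,T(x)[Bv]\,B\quad(x\in\mathcal D).$$
The matrices $B,N,Q_-$ are functions of $P$. Comparing eigenvalues gives $BNB\preceq N$ and, since $-\delta_\beta\le\delta$, also $BQ_-B\preceq N$. Therefore
$$|\langle\nabla^3e(Z(x))[v]h,h\rangle|\le\kappa\|Bv\|_N\|Bh\|_{Q_-}^2\le\kappa\|v\|_N\|h\|_N^2 .$$
Since $Z$ is bi-Lipschitz, this holds at almost every point $Z(x)$. Apply Lemma C.3 to $e$, and note that $\ker N=\ker P$. ∎

**Lemma A.2.** *Suppose that Assumptions 3.1 and 3.2 hold and that $\inf F>-\infty$. Then $U_\varepsilon$ is connected for every $\varepsilon>0$.*

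*Proof.* Let $V$ be the orthogonal complement of the constant subspace $\ker P$. Since $\nabla F=Pr\in V$, we have $U_\varepsilon=(U_\varepsilon\cap V)+\ker P$. It suffices to show that $U_\varepsilon\cap V$ is connected.

The restriction of $f_1$ to $V$ is finite, differentiable, and strictly convex. The gradient of such a function is a homeomorphism from $V$ onto an open convex subset of $V$ [11, Theorem 26.5]. Since $P$ has range $V$, this gradient differs from $S_1|_V$ by a constant vector.

So for $x_0,x_1\in U_\varepsilon\cap V$, there is a continuous path $x_t$ in $V$ from $x_0$ to $x_1$ with $S_1x_t=(1-t)S_1x_0+tS_1x_1$. By (4), the path stays in $U_\varepsilon$. ∎

*Proof of Theorem 3.1.* If $\kappa=0$, apply Lemma C.1 to (5) with $T=0$.

Let $\kappa>0$ and $x\in U_\varepsilon$. Lemma A.1 gives
$$4\kappa^{-2}\omega(\tfrac\kappa2\|r(x)\|_{N(x)})\le\Delta(x,r(x))<4\kappa^{-2}\omega(\theta/2).$$
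Since $\omega$ is increasing on $[0,\infty)$, we have $\kappa\|r(x)\|_{N(x)}<\theta$. Assumption 3.2 and (5) now give
$$(1-\theta)Q_-\preceq\nabla^2F\preceq Q_++\theta Q_-\quad\text{a.e. on }U_\varepsilon .$$
By Lemma C.1, $F$ is locally convex on $U_\varepsilon$. By Lemmas A.2 and C.2, $U_\varepsilon$ is convex. Applying Lemma C.1 on the segment from $y$ to $x$ yields both bounds. ∎

## Appendix B: Proof of Theorem 3.2

Sufficiency in (i) and the lower bound in (iii) follow from Theorem 3.1. Since $\alpha\ge\frac12$, we have $\delta=\delta_\alpha$, so the functions $f_2$ in Lemma A.1(ii) are admissible. In Steps 1–3, we assume $\varepsilon^\star>0$ and fix $\varepsilon\in(0,\varepsilon^\star)$.

**Step 1: $f_1\in C^{2,1}_{\rm loc}$.** Fix $x$ and a unit vector $\nu$. Use $f_2$ from Lemma A.1(ii) with $c=Z(x)-\frac12\sqrt\varepsilon\,\nu$, so that $r(x)=\frac12\sqrt\varepsilon\,\nu$.

If $\|h\|\le\frac14\sqrt\varepsilon$, then $\|Z(x\pm h)-c\|\le\sqrt\varepsilon$. By (1) applied to $e$, we get $x\pm h\in U_\varepsilon$. Convexity on $U_\varepsilon$, together with (1)–(3), gives
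$$0\le F(x+h)+F(x-h)-2F(x)\le\tfrac12\sqrt\varepsilon\,\langle\nu,S_1(x+h)+S_1(x-h)-2S_1x\rangle+2\|h\|^2 .$$
Since $\nu$ is arbitrary,
$$\|S_1(x+h)+S_1(x-h)-2S_1x\|\le4\varepsilon^{-1/2}\|h\|^2 .$$
The mollifications of $S_1$ satisfy the same inequality, so their second derivatives are uniformly bounded. Their first derivatives are bounded by one. By the Arzelà–Ascoli theorem, $S_1$ has a Lipschitz continuous derivative.

**Step 2: If $x\in\mathcal D$ and $\Delta(x,v)<\varepsilon$, then $Q_-(x)+T(x)[v]\succeq0$.** For $\tau>0$, let
$$\eta_\tau(w)=\max_{\|s\|\le\tau}\{\langle s,w\rangle-\tfrac12\|s\|^2\}$$
be the Huber function. It is convex with nonexpansive gradient, satisfies $0\le\eta_\tau(w)\le\tau\|w\|$, and equals $\frac12\|w\|^2$ for $\|w\|\le\tau$. Put $u_0=S_1x$, $c=Z(x)-v$, and
$$f_2(u)=\langle c,u\rangle-\tfrac\delta2\|u\|^2+(\delta_\alpha+\delta_\beta)\,\eta_\tau(u-u_0).$$
This function is admissible by (2). It gives $r(x)=v$ and $F(x)=\Delta(x,v)-e(c)$.

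The last term of $f_2$ is at most $\max_{\|s\|\le2\tau}\langle s,u-u_0\rangle$. Lemma A.1(ii), with $c+s$ in place of $c$, therefore gives
$$\inf F\ge\min_{\|s\|\le2\tau}\{\langle s,u_0\rangle-e(c+s)\}.$$
The right-hand side is finite and tends to $-e(c)$ as $\tau\to0$. Hence $x\in U_\varepsilon$ for small $\tau$, and $F$ is convex near $x$.

Near $u_0$, the operator $S_2$ is affine with linear part $\delta_\beta\mathrm{Id}$. So $\nabla F=Pr$ is differentiable at $x$, with derivative $Q_-(x)+T(x)[v]$. This matrix must be positive semidefinite.

**Step 3: Assumption 3.2 holds.** Suppose first that $d:=\Delta(x,v)<\varepsilon$. Use $f_2$ from Lemma A.1(ii) with $c=Z(x)-v$. Let $x'=Z^{-1}(c)$ and $w=S_1x-S_1x'$. Then $x,x'\in U_\varepsilon$ and $x-x'=v-\delta w$. Also, $\|w\|^2\le2d$ by (1) applied to $e$. With $P=P(x)$, convexity on $U_\varepsilon$ gives
$$d=F(x)-F(x')\le\langle Pv,v-\delta w\rangle\le\|v\|_P^2+\|v\|_P\sqrt{2d}\le2\|v\|_P^2+\tfrac d2 .$$
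Thus $d\le4\|v\|_P^2\le8\|v\|_N^2$.

Now let $v$ be any vector with $8\|v\|_N^2<\varepsilon$. The continuous function $t\mapsto\Delta(x,tv)$ on $[0,1]$ starts at zero. By what we just proved, it takes no value in $(8\|v\|_N^2,\varepsilon)$. Therefore $\Delta(x,v)<\varepsilon$.

Step 2, applied to $\pm v$, gives $\pm T[v]\preceq Q_-$ for all such $v$ and all $x\in\mathcal D$. By homogeneity, Assumption 3.2 holds with $\kappa=\sqrt{8/\varepsilon}$. This proves (i).

**Step 4: Claims (ii) and (iii).** Let $\hat\varepsilon$ be the infimum in (ii). Step 2 shows that $\hat\varepsilon\ge\varepsilon^\star$. Conversely, let $0<\varepsilon<\hat\varepsilon$ and let $f_2$ be admissible with $\inf F>-\infty$. On $U_\varepsilon$, Lemma A.1(i) gives $\Delta(x,r(x))<\hat\varepsilon$. So $\nabla^2F\succeq0$ a.e. there, by (5). Lemmas C.1, A.2, and C.2 show that $U_\varepsilon$ is convex and that $F$ is convex on it. This proves (ii).

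Let $\kappa>0$ be the least constant, and suppose that $\kappa^2\varepsilon^\star>4\omega(-\frac12)=4\ln2-2$. Choose $\theta\in(1,2)$ with $4\omega(-\theta/2)<\kappa^2\varepsilon^\star$. By Lemma A.1(iii), $\Delta(x,\pm v)<\varepsilon^\star$ whenever $\kappa\|v\|_N\le\theta$. By (ii), $\pm T[v]\preceq Q_-$ for these $v$. So Assumption 3.2 holds with the constant $\kappa/\theta<\kappa$, a contradiction.

It follows that $\varepsilon^\star=\infty$ if and only if the least constant is zero, that is, if and only if $S_1$ is affine.

**Step 5: Claim (iv).** Let $n=1$, $\tau\in(0,1)$, and
$$f_1''(t)=\lambda\,w(t)^{-2},\qquad w(t)=1-\tau+|t-\tau| ,$$
where $\lambda>0$ is small. For $t\ne\tau$, we have $|f_1'''|=2\lambda^{-1/2}P^{3/2}$. Moreover, $P\to0$ uniformly as $\lambda\to0$. The least constant $\kappa$ in Assumption 3.2 therefore satisfies $\lambda\kappa^2\to4$.

Fix $a>\frac12$. At $x=0$,
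$$Q_-+T[-a]=\lambda(1-\delta_\beta\lambda-2a),$$
which is negative for small $\lambda$. The definition of the Moreau envelope gives $e(Z(x)-v)\le f_1(x-v)+\frac\delta2\|S_1x\|^2$. By (6), this means that $\Delta(x,v)\le D_{f_1}(x-v,x)$. Hence (ii) yields
$$\limsup_{\lambda\to0}\kappa^2\varepsilon^\star\le4\int_0^a(a-t)\,w(t)^{-2}\,dt .$$
As $\tau\to0$, the right-hand side tends to $4\omega(a)$. Letting $a$ decrease to $\frac12$ gives $4\omega(\frac12)=2-4\ln\frac32$. ∎

## Appendix C: Technical Lemmas

The following facts are standard. We include proofs because our functions have less regularity than is usually assumed.

**Lemma C.1.** *Let $\Omega$ be open and contain the segment from $y$ to $x=y+v$.*

(i) *Let $\phi$ be locally Lipschitz and $\ell,m$ continuous on $\Omega$. If $\ell\le\partial_v\phi\le m$ a.e. on $\Omega$, then $\ell(y+tv)\le\frac d{dt}\phi(y+tv)\le m(y+tv)$ for a.e. $t\in[0,1]$.*

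(ii) *Let $\phi\in C^{1,1}_{\rm loc}$, and let $A,B$ be continuous with $A\preceq\nabla^2\phi\preceq B$ a.e. on $\Omega$. Then $\frac12\langle\bar Av,v\rangle\le D_\phi(x,y)\le\frac12\langle\bar Bv,v\rangle$.*

*Proof.* The mollifications of $\ell,\phi,m$ satisfy the inequalities in (i) everywhere near the segment. Integrate over any subinterval of $[0,1]$, pass to the limit by uniform convergence, and differentiate. For (ii), apply (i) to $\langle\nabla\phi,v\rangle$ and integrate against $1-t$. ∎

The next lemma is a version of the Tietze–Nakajima local-to-global principle.

**Lemma C.2.** *Let $\phi:\mathbb R^n\to\mathbb R$ be continuous. If $U=\{\phi<a\}$ is connected and $\phi$ is locally convex on $U$, then $U$ is convex and $\phi$ is convex on $U$.*

*Proof.* The function $\phi$ is convex on every segment contained in $U$. Fix $y\in U$ and let $U'=\{x\in U:[y,x]\subset U\}$. This set is open and contains $y$.

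If $x_k\in U'$ and $x_k\to x\in U$, then $\phi\le\max(\phi(y),\phi(x_k))$ on $[y,x_k]$. In the limit, $\phi\le\max(\phi(y),\phi(x))<a$ on $[y,x]$. So $U'$ is also closed in $U$, and $U'=U$. ∎

The last lemma contains the classical self-concordance estimates [7], [6, Section 4.1].

**Lemma C.3.** *Let $\phi\in C^{2,1}_{\rm loc}$ be convex, and write $\|h\|_z=\|h\|_{\nabla^2\phi(z)}$. Suppose that $\kappa>0$ and that*
$$|\langle\nabla^3\phi(z)[v]h,h\rangle|\le\kappa\|v\|_z\|h\|_z^2$$
*for a.e. $z$ and all $v,h$. Then $\ker\nabla^2\phi$ is constant. With $s=\frac\kappa2\|v\|_z$,*
$$4\kappa^{-2}\omega(s)\le D_\phi(z+v,z)\le4\kappa^{-2}\omega(-s),$$
*where the upper bound requires $s<1$.*

*Proof.* By Lemma C.1(i), the function $\sigma(t)=\|h\|^2_{z+tv}$ satisfies $|\sigma'(t)|\le\kappa\|v\|_{z+tv}\,\sigma(t)$ a.e. By Grönwall's inequality, $\sigma$ vanishes either everywhere or nowhere. So the kernel is constant.

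Take $h=v$. If $s=0$, then $\sigma\equiv0$ and the bounds are trivial. Otherwise $|(\sigma^{-1/2})'|\le\kappa/2$, so for $t\in[0,1]$,
$$\frac{4s^2}{\kappa^2(1+st)^2}\le\sigma(t)\le\frac{4s^2}{\kappa^2(1-st)^2},$$
where the upper bound requires $s<1$. Integrating against $1-t$ gives the result. ∎
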